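# A COORDINATEWISE STOCHASTIC NEWTON–RAPHSON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of $d$ coupled equations $M(x)=0$ is observed with error. For each $j$, a least squares line is fitted to the $j$th response against the $j$th input, and all other coordinates are ignored. The next input is the zero of this line, subject to a step restriction that requires no knowledge of $M$. We assume a sector condition with unknown constants, weights and signs, and martingale errors with $2+\delta$ moments and a nonsingular limiting covariance. The process then converges almost surely, and its cumulative squared error is $O(\log n)$ with the best constant possible under these conditions. Suppose also that the Jacobian at the root is symmetric and positive definite. Then the fitted slopes converge to nonrandom limits, which in general are not the partial derivatives of $M$. Nevertheless the one-dimensional confidence interval computed from each line is asymptotically exact. The asymptotic cost is minimax with respect to the correlations of the errors, even among procedures that see all coordinates and know the Jacobian.

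*AMS subject classification:* 62L20, 62L05, 91A26.

*Key words and phrases:* Stochastic Approximation, Iterated Least Squares, Uncoupled Learning, Misspecified Regression.

## 1. Introduction

The Newton–Raphson method for $d$ equations $M(x)=0$ requires the whole Jacobian of $M$. A tempting shortcut is to treat the $j$th equation as if it involved only the $j$th unknown. The shortcut is forced when $d$ is very large, or when the coordinates are controlled by different people who do not share their data. It can diverge even for a linear system with a positive definite matrix. This paper shows that a stochastic version, with each slope fitted by least squares, behaves much better.

Consider first one equation with root $\theta$, where an observation $Y_n$ with mean $M(X_n)$ is taken at the $n$th approximation $X_n$. The process $X_{n+1}=X_n-aY_n/n$ of Robbins and Monro (1951) has the least asymptotic variance when $1/a=M'(\theta)$; see Sacks (1958). Venter (1967) estimated this slope from pairs of observations on either side of $X_n$. Anbar (1978) proposed to use only the approximations themselves, through the rule

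$$X_{n+1}=\bar X_n-\bar Y_n/b_n, \tag{1}$$

where $b_n$ is the least squares slope. He obtained efficiency for a recursive variant in which $b_n$ is truncated to a known interval. Lai and Robbins (1979, 1981) developed such schemes further and showed that the cost $\sum_{i\le n}(X_i-\theta)^2$ grows like $\log n$. Rule (1) is also the certainty equivalence rule of Anderson and Taylor (1976). Lai and Robbins (1982) showed that it can fail when it is confined to a fixed interval. For recent work on one equation see Yu, Banerjee and Ritov (2025).

In several dimensions, Wei (1987) obtained efficiency and logarithmic cost by estimating the full Jacobian. The averaging method of Polyak and Juditsky (1992) works coordinate by coordinate and gives an efficient estimate, but the cost of its design points grows like a power of $n$. For strongly monotone games with unknown modulus, Jordan, Lin and Zhou (2025) gave an uncoupled rule with mean squared error $O(n^{-1}\log^3n)$. Related coordinatewise regret bounds are due to van Erven, Koolen and van der Hoeven (2021). These coordinatewise methods must be told in which direction each response acts.

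Suppose that $d$ statisticians each apply (1) to one coordinate of a coupled system. Each regression omits $d-1$ variables that fluctuate on the same scale as the included one, so the slopes have no reason to be consistent. In pricing models this kind of misspecified learning can lead to the wrong point; see Kirman (1975) and Cooper, Homem-de-Mello and Kleywegt (2015). Do the statisticians find the root, at what cost, and can they trust their standard errors?

The procedure is as follows. Write $X_{jn}$ and $Y_{jn}$ for the $j$th coordinates of $X_n$ and $Y_n$. Choose two points $X_1,X_2$ that differ in every coordinate. For $n\ge2$, with bars denoting averages over $1,\dots,n$, put

$$S_{jn}=\sum_{i=1}^n(X_{ji}-\bar X_{jn})^2,\qquad b_{jn}=S_{jn}^{-1}\sum_{i=1}^n(X_{ji}-\bar X_{jn})Y_{ji},$$

and let $L_{jn}(x)=\bar Y_{jn}+b_{jn}(x-\bar X_{jn})$ be the fitted line. Then

$$X_{j,n+1}\ \text{ minimizes }\ |L_{jn}(x)|\ \text{ subject to }\ |x-\bar X_{jn}|\le\kappa_n(S_{jn}/n)^{1/2}. \tag{2}$$

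If $b_{jn}=0$, the right endpoint is taken. Here $\kappa_n$ is any positive nondecreasing sequence with

$$\log\log n=O(\kappa_n),\qquad \kappa_n=O(\log n). \tag{3}$$

Thus (1) is used unless it extrapolates by more than $\kappa_n$ standard deviations of the past inputs. Only $O(d)$ numbers need be stored.

Theorem 1 gives almost sure convergence and logarithmic cost under a sector condition whose constants and signs are unknown. The constant in the cost bound is sharp. With $\kappa_n$ of order $\log\log n$, the theorem also gives $|X_n-\theta|^2=O(n^{-1}\log n\,(\log\log n)^2)$ almost surely.

The remaining theorems assume a symmetric positive definite Jacobian at $\theta$, as in the minimization of a strongly convex function. Theorem 2 identifies the limits of the slopes as the unique solution of a matrix equation. Theorem 3 shows that these limits are exactly what is needed to make

$$n^{1/2}b_{jn}(X_{j,n+1}-\theta_j)/s_{jn}$$

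asymptotically standard normal, where $s_{jn}^2$ is the residual variance about the $j$th line. Theorem 4 shows that the cost equals the optimal cost for errors with the same variances but different correlations. It is therefore minimax over the correlations. All these results are asymptotic, and $X_n$ is not claimed to be efficient for each fixed covariance matrix.

The proof of Theorem 1 starts from the recursion for the explained sum of squares and the determinant bound familiar from Lai and Wei (1982). A least squares energy identity was recently used by Liu (2026) for a correctly specified self-tuning regulator. Here we exploit the fact that the recursion holds for arbitrary data. The proof of Theorem 2 is an averaging argument in the spirit of Ljung (1977), on the time scale $\log\log n$. Its main new ingredients are Lemmas 5–7, which drive the gains into the stability region and keep them near it, and a monotonicity property of Lyapunov's equation (Lemma 8).

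## 2. The results

Let $Y_n=M(X_n)+Z_n$ be adapted to increasing $\sigma$-fields $\mathscr F_n$. The following assumptions will be used.

**(M1)** There are $K>0$ and nonzero real numbers $\lambda_1,\dots,\lambda_d$ such that, for all $x$,
$$\sum_j\lambda_j(x_j-\theta_j)M_j(x)\ge K|x-\theta|^2.$$

**(M2)** $M$ is measurable and $|M(x)|\le K_1|x-\theta|$ for all $x$.

**(M3)** $M(x)=H(x-\theta)+o(|x-\theta|)$ as $x\to\theta$, where $H$ is symmetric and positive definite.

**(Z1)** $\mathrm E(Z_n\mid\mathscr F_{n-1})=0$ and, for some $0<\delta\le2$,
$$\mathrm E(|Z_n|^{2+\delta}\mid\mathscr F_{n-1})\le K_2(1+|X_n-\theta|)^{2+\delta}.$$

**(Z2)** $\mathrm E(Z_nZ_n^T\mid\mathscr F_{n-1})=\Gamma(X_n)$, where $\Gamma(\cdot)$ is continuous at $\theta$ and $\Gamma=\Gamma(\theta)$ is positive definite. We write $\sigma_j^2=\Gamma_{jj}$.

**Remark.** Condition (M1) is a one-point, strong form of the diagonal condition of Rosen (1965), with weights of either sign. The procedure uses none of the quantities in these assumptions. Multiplying a response by a nonzero constant does not change the points $X_n$. Hence Theorems 2–4 apply, after rescaling, whenever the rows of the Jacobian can be scaled to make it symmetric and positive definite.

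**Theorem 1.** *Let $X_n$ be given by* (2) *and* (3). *Under* (M1), (M2), (Z1) *and* (Z2), *almost surely*

$$|X_n-\theta|^2=O(\kappa_n^2n^{-1}\log n),\qquad \limsup_{n\to\infty}\frac1{\log n}\sum_{i=1}^n|X_i-\theta|^2\le K^{-2}\sum_j\lambda_j^2\sigma_j^2. \tag{4}$$

The procedure commutes with translations, so we take $\theta=0$ in analysing it. The letters $c,C$ denote positive constants, which may depend on the sample path. We use two classical facts.

*Chow's theorem* (Chow (1965), combined with Kronecker's lemma). Let $\xi_n$ be martingale differences, let $Q_n>0$ be nondecreasing and $\mathscr F_{n-1}$-measurable, and let $1<r\le2$. Then $\sum_{i\le n}\xi_i=o(Q_n)+O(1)$ a.s. on the event that $\sum Q_n^{-r}\mathrm E(|\xi_n|^r\mid\mathscr F_{n-1})<\infty$. With $r=2$ one may always take $Q_n$ to be one plus the sum of the conditional variances.

*Hardy's inequality.* For any sequence of vectors, $\sum_{i\le n}|\bar x_i|^2\le4\sum_{i\le n}|x_i|^2$.

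Fix a coordinate and suppress its index. Put

$$R_n=\sum_{i\le n}X_i^2,\qquad W_n=\sum_{i\le n}L_n(X_i)^2=n\bar Y_n^2+b_n^2S_n,\qquad D_n=X_{n+1}-\bar X_n,$$

$$h_n=\frac1n+\frac{D_n^2}{S_n},\qquad \ell_n=\frac{h_n}{1+h_n},\qquad p_n=L_n(X_{n+1}),\qquad \eta_n=\frac{1+\kappa_n^2}{n}.$$

All these are $\mathscr F_n$-measurable. Call step $n$ *clipped* if $X_{n+1}$ is an endpoint of the interval in (2). If it is not clipped, then $b_n\ne0$ and $p_n=0$.

**Lemma 1.** *For arbitrary responses and every $n\ge2$,*

$$L_{n+1}(x)=L_n(x)+(1-\ell_n)\Big\{\frac1n+\frac{(x-\bar X_n)D_n}{S_n}\Big\}(Y_{n+1}-p_n), \tag{5}$$

$$S_{n+1}=S_n+\frac n{n+1}D_n^2,\qquad (n+1)S_{n+1}=nS_n(1+h_n), \tag{6}$$

$$W_{n+1}=W_n+\ell_nY_{n+1}^2+(1-\ell_n)(2p_nY_{n+1}-p_n^2), \tag{7}$$

$$\Big|\sum_{i\le n}X_iY_i\Big|\le(W_nR_n)^{1/2}, \tag{8}$$

$$\frac1{n+1}\le\ell_n\le\eta_n,\qquad X_{n+1}^2\le\eta_nR_n,\qquad p_n^2\le W_n/n. \tag{9}$$

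**Proof.** Relations (5) and (6) are the usual updating formulas of least squares. The residual sum of squares $\sum Y_i^2-W_n$ increases by $(1-\ell_n)(Y_{n+1}-p_n)^2$, which gives (7). The normal equations give $\sum X_iY_i=\sum X_iL_n(X_i)$, and (8) follows from the Schwarz inequality. Finally, (2) gives $h_n\le\eta_n$, $|p_n|\le|\bar Y_n|$ and
$$X_{n+1}^2\le(1+\kappa_n^2)(\bar X_n^2+S_n/n)=\eta_nR_n.\qquad\square$$

**Proof of Theorem 1.** Restore the coordinate index. From now on put

$$R_n=\sum_jR_{jn},\qquad P_n=\sum_{2\le i<n}\sum_jp_{ji}^2,\qquad W_n^*=1+\max_{2\le i\le n}\sum_jW_{ji}.$$

For $n\ge3$ let $Q_n=R_n+P_n+W_{n-1}^*$, which is $\mathscr F_{n-1}$-measurable. Consider the martingales with differences

$$X_{jn}Z_{jn},\qquad (1-\ell_{j,n-1})p_{j,n-1}Z_{jn},\qquad \ell_{j,n-1}\{Z_{jn}^2-\Gamma_{jj}(X_n)\}. \tag{10}$$

Apply Chow's theorem with $r=2$, $2$ and $1+\delta/2$ respectively. By (Z1) and (9), the terms of the three series are bounded by multiples of

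$$\frac{R_n-R_{n-1}}{(1+R_n)^2}+\eta_{n-1}^2,\qquad \frac{P_n-P_{n-1}}{(1+P_n)^2}+\frac{\eta_{n-1}}{n-1},\qquad \eta_{n-1}^{1+\delta/2}.$$

These are summable, so all three martingales are $o(Q_n)+O(1)$.

By (M1), (8) and the Schwarz inequality,

$$KR_n\le\Big(\sum_j\lambda_j^2W_{jn}\Big)^{1/2}R_n^{1/2}+o(Q_n)+O(1). \tag{11}$$

Hence $R_n\le CW_n^*+o(Q_n)+O(1)$. Since $\ell\le\log(1+h)$, (6) gives

$$\sum_{2\le i<n}\ell_{ji}\le\log n+\log R_n+O(1). \tag{12}$$

Also $\sum_{i<n}\ell_{ji}|X_{i+1}|^2=o(R_n)+O(1)$, because $\eta_i\to0$. Summing (7), and using (M2), (Z1) and the bounds on the martingales (10), we obtain

$$W_n^*\le C\log n+C(P_nR_n)^{1/2}+o(Q_n)+O(1).$$

Together with the bound on $R_n$, this yields

$$R_n+W_n^*\le C(\log n+P_n). \tag{13}$$

Let $\chi_i=1$ if step $i$ is clipped in some coordinate, and $\chi_i=0$ otherwise. Put $v_n=\sum_{2\le i<n}\chi_i/i$. By (9), $P_n\le\sum_{2\le i<n}\chi_iW_i^*/i$. Gronwall's inequality applied to (13) gives

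$$R_n+W_n^*\le C\,e^{Cv_n}\log n. \tag{14}$$

A clipped step multiplies the corresponding $S_{ji}$ by $1+\kappa_i^2/(i+1)$. Since $S_{jn}\le R_n$, (14) implies

$$\sum_{2\le i<n}\chi_i\kappa_i^2/i\le C(1+\log\log n+v_n).$$

As $\kappa_i\to\infty$, the term $Cv_n$ can be absorbed on the left. The left side is therefore $O(\log\log n)$. By (3), the indices with $2^k\le\log\log i<2^{k+1}$ contribute $O(2^{-k})$ to $v_\infty$. Thus $v_\infty<\infty$, and

$$R_n+W_n^*=O(\log n),\qquad P_n=o(\log n), \tag{15}$$

the second relation by Kronecker's lemma. The first assertion of (4) now follows from (9).

In particular $X_n\to0$ and $\Gamma(X_n)\to\Gamma$. By (9), (12) and (15), $\sum_{i<n}\ell_{ji}\sim\log n$. The third martingale in (10) then shows that $\sum_{i<n}\ell_{ji}Z_{j,i+1}^2\sim\sigma_j^2\log n$. The same holds with $Y$ in place of $Z$, since $M(X_i)\to0$. By (10) and (15), the terms of (7) involving $p_{ji}$ sum to $o(\log n)$. Therefore

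$$W_{jn}\sim\sigma_j^2\log n. \tag{16}$$

Substituting (16) in (11) gives the second assertion of (4). $\square$

We turn to the slopes, for which several lemmas are required. In Lemmas 2–8 all five assumptions are in force. Assertions about the process hold outside a single null set.

**Lemma 2.** *We have $|Z_n|=o(n^{1/2})$, $n|\bar Z_n|^2=O(\log\log n)$ and*

$$\sum_{i\le n}i^{-1}Z_iZ_i^T=\Gamma\log n+o(\log n),\qquad \sum_{i\le n}\bar Z_i\bar Z_i^T=\Gamma\log n+o(\log n).$$

*The first and third assertions also hold with $Y$ in place of $Z$.*

**Proof.** By Theorem 1, the conditional moments of order $2+\delta$ are bounded on almost every path. Truncate $Z_n$ at $n^{1/2-\varepsilon}$, with $\varepsilon$ small. By the conditional Borel–Cantelli lemma only finitely many terms change. Recentering changes the $n$th partial sum by $O(n^{1/2})$. The martingale law of the iterated logarithm of Stout (1970) applies to the resulting differences, because their conditional variances tend to $\sigma_j^2$ and they are $O(n^{1/2-\varepsilon})$. This proves the first two assertions.

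The third follows from Chow's theorem with $r=1+\delta/2$. For the fourth, sum the identity

$$i\bar Z_i\bar Z_i^T-(i-1)\bar Z_{i-1}\bar Z_{i-1}^T=\frac{Z_iZ_i^T}{i}+\frac{i-1}{i}\big(\bar Z_{i-1}Z_i^T+Z_i\bar Z_{i-1}^T-\bar Z_{i-1}\bar Z_{i-1}^T\big).$$

Its martingale part is $o(\sum_{i\le n}|\bar Z_i|^2)+O(1)$. Taking traces shows that $\sum_{i\le n}|\bar Z_i|^2=O(\log n)$, and the assertion follows. The statements about $Y$ hold because $M(X_n)\to0$. $\square$

Define

$$q_n=\max_j\max\{n\bar X_{jn}^2/S_{jn},\ n\bar Y_{jn}^2/W_{jn}\},$$

with $q_n=\infty$ if some $W_{jn}=0$. Call $n$ *calm* if $q_n\le1/4$. Put $u_{jn}=L_{jn}(0)$. When the slopes are nonzero, put $a_{jn}=1/b_{jn}$ and $A_n=\operatorname{diag}(a_{jn})$.

**Lemma 3.** *The following hold for all sufficiently large calm $n$.*

(a) *Step $n$ is not clipped, $X_{n+1}=-A_nu_n$, $D_n=-A_n\bar Y_n$, and*
$$\frac{S_{jn}}{W_{jn}}\le a_{jn}^2\le\frac{S_{jn}}{(1-q_n)W_{jn}}\le C.$$

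(b) *$b_{j,n+1}$ has the same sign as $b_{jn}$.*

(c) *$u_{n+1}=u_n+\Psi_nY_{n+1}/(n+1)$, where $\Psi_n$ is diagonal and $\mathscr F_n$-measurable, and $\Psi_n=I+O(q_n)+o(1)$.*

(d) *$n|u_n|^2\le Cq_n\log n$ and $u_{jn}^2\le C(\log n)X_{j,n+1}^2/R_{j,n+1}$.*

**Proof.** Suppress $j$. We have $(1-q_n)W_n\le b_n^2S_n\le W_n$, so
$$\frac{n\bar Y_n^2}{b_n^2S_n}\le\frac{q_n}{1-q_n}<\kappa_n^2.$$
With (15) and (16), this proves (a). It also shows that $nD_n^2/S_n\le4q_n/3$.

By (5) and Lemma 2,
$$\frac{b_{n+1}}{b_n}=1-(1-\ell_n)\frac{\bar Y_nY_{n+1}}{b_n^2S_n}=1+O\big(|Y_{n+1}|(nW_n)^{-1/2}\big)=1+o(1),$$
which proves (b). Part (c) is (5) at $x=0$, since $n|\bar X_nD_n|/S_n\le2q_n$.

For (d), note first that $nu_n^2\le2n\bar Y_n^2+2nb_n^2\bar X_n^2\le4q_nW_n$. Also $u_n^2\le W_nX_{n+1}^2/S_n$, and in this coordinate $R_{n+1}\le(1+\eta_n)(1+q_n)S_n$. $\square$

For $a\in\mathbb R^d$ write $A=\operatorname{diag}(a)$ and

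$$F(a)=HA-\tfrac12I,\qquad \mathscr S=\{a:\ 2A-H^{-1}\text{ is positive definite}\}.$$

The set $\mathscr S$ is open and convex, and its points satisfy $2a_j>(H^{-1})_{jj}>0$. The matrix $F(a)$ is similar to $H^{1/2}AH^{1/2}-\frac12I$. Its eigenvalues are therefore real, and they are all positive exactly when $a\in\mathscr S$. Evaluating the quadratic form at eigenvectors of $F(a)^T$ shows that

$$V\ge0\ \text{ and }\ F(a)V+VF(a)^T>0\quad\Longrightarrow\quad a\in\mathscr S. \tag{17}$$

**Lemma 4.** *Let $0<\varepsilon\le1/4$, let $m$ be sufficiently large (depending on $\varepsilon$), and let $m<m'\le m^2$. Suppose that $q_n\le\varepsilon$ and $|A_n-A|\le\varepsilon$ for $m\le n<m'$. Put $V=\sum_{m\le n<m'}u_nu_n^T$ and $t=\log(m'/m)$. Then*

$$F(a)V+VF(a)^T=t\Gamma+mu_mu_m^T-m'u_{m'}u_{m'}^T+O(\varepsilon)(t+\operatorname{tr}V)+o(\log m).$$

*The error terms are uniform in $m'$ and $a$, and the constant in $O(\varepsilon)$ does not depend on $\varepsilon$.*

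**Proof.** By Lemma 3(c),

$$(n+1)u_{n+1}u_{n+1}^T-nu_nu_n^T=u_nu_n^T+\Psi_nY_{n+1}u_n^T+u_nY_{n+1}^T\Psi_n+\frac{\Psi_nY_{n+1}Y_{n+1}^T\Psi_n}{n+1}.$$

By (M3) and Theorem 1, we can write $M(X_{n+1})=H_nX_{n+1}$ with $\mathscr F_n$-measurable matrices $H_n\to H$. Thus $Y_{n+1}=-H_nA_nu_n+Z_{n+1}$, and $\Psi_nH_nA_n=HA+O(\varepsilon)$.

Sum over $m\le n<m'$. By Lemma 2, the last terms sum to $t\Gamma+O(\varepsilon)t+o(\log m)$. It remains to bound the martingale terms. By Lemma 3(d) and (15),

$$\sum_{n\text{ calm}}\frac{|u_n|^2}{\log^2n}\le C+C\sum_j\sum_n\frac{X_{j,n+1}^2}{R_{j,n+1}^2}<\infty.$$

Calmness of $n$ is $\mathscr F_n$-measurable. Chow's theorem therefore shows that the sum of $\Psi_nZ_{n+1}u_n^T$ over calm $n\le N$ is $o(\log N)$. $\square$

We do not yet know that calm times exist. The next lemma produces one at which the gains lie in $\mathscr S$.

**Lemma 5.** *Fix $B\ge1$, $0<\zeta\le1$ and $0<\varepsilon\le1/4$. Suppose that $N$ is sufficiently large and*

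$$R_{j,N^2}\le BS_{jN}\quad\text{for all }j. \tag{18}$$

*Then there is $m\in[N,N^{1+\zeta}]$ with $q_m\le\varepsilon$ and $2A_m>H^{-1}$.*

**Proof.** Put $T=\log N$. Divide $[N,N^{1+\zeta}]$ into $k$ intervals of logarithmic length $t_0=\zeta T/k$, rounding the endpoints down. We choose $k$ large first, and then $N$ large. Constants in this proof may depend on $B$ and $\zeta$, but not on $k$.

By (18), one of the intervals, with endpoints $n_0$ and $n_1$, satisfies

$$\sum_j(R_{jn_1}-R_{jn_0})/S_{jN}\le dB/k. \tag{19}$$

Let $J=\{n:\ n_0e^{t_0/4}\le n<n_1\}$. For $n\in J$,

$$\frac1n\Big(\sum_{i\le n}|X_{ji}|\Big)^2\le\frac{2n_0}nR_{jn_0}+2(R_{jn}-R_{jn_0})=O(S_{jN}/k).$$

This bounds $n\bar X_{jn}^2$. Since $S_{jN}=O(T)$, (M2) and Lemma 2 also give $n|\bar Y_n|^2=O(T/k)$. By (16), $q_n=O(1/k)$ on $J$. Hence all times in $J$ are calm, and the signs of the slopes are constant on $J$.

Both $S_{jn}=R_{jn}-n\bar X_{jn}^2$ and $W_{jn}$ vary on $J$ by a factor $1+O(1/k)$. By Lemma 3(a), $A_n$ varies on $J$ by $O(1/k)$.

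By Lemma 3(d) and (19), $\sum_{n\in J}|u_n|^2=O(t_0)$. So the first and last thirds of $J$, on the logarithmic scale, contain times $m$ and $m'$ at which $n|u_n|^2=O(1)$. Apply Lemma 4 with $A=A_m$. It gives

$$F(a)V+VF(a)^T=\Gamma\log(m'/m)+O(t_0/k)+o(T).$$

Here $\log(m'/m)\ge t_0/5$, so the right side is positive definite for large $k$ and $N$. The conclusion follows from (17). $\square$

**Lemma 6.** *For every $j$, $\liminf S_{jn}/\log n>0$.*

**Proof.** For large $N$, (15) gives

$$R_{j,N^2}\le2S_{j,N^4}+2N^2\bar X_{j,N^4}^2\le2S_{j,N^4}+2N^{-2}R_{j,N^4}\le3S_{j,N^4}.$$

Let $N_k=2^{2^k}$ and $z_{jk}=S_{jN_k}$. By (15), $z_{jk}\le C_02^k$. Consider the property

$$z_{j,k+2}\le Bz_{jk}\quad\text{for all }j. \tag{20}$$

Suppose that (20) holds for a sufficiently large $k$. Then (18) holds at $N_k$ with constant $3B$. Lemma 5 gives a calm $m\in[N_k,N_{k+1}]$ with $2a_{jm}>(H^{-1})_{jj}$. By Lemma 3(a) and (16),
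$$z_{j,k+1}\ge S_{jm}\ge c_02^{k+1},$$
where $c_0$ does not depend on $B$. Take $B=\max(5^d,4C_0/c_0)$. Then (20) passes from $k$ to $k+1$.

Moreover, (20) holds for arbitrarily large $k$. Otherwise $\prod_jz_{jk}$ would eventually grow by a factor of at least $5^d$ every two steps, which contradicts $z_{jk}\le C_02^k$. Thus $z_{jk}\ge c_02^k$ for all large $k$. The lemma follows because $S_{jn}$ is nondecreasing. $\square$

Define

$$\alpha_{jn}=\{S_{jn}/(\sigma_j^2\log n)\}^{1/2}.$$

By (15) and Lemma 6, the vectors $\alpha_n$ stay in a compact subset of $(0,\infty)^d$. Also (18) now holds for all large $N$, with a fixed $B$.

**Lemma 7.** *We have $q_n\to0$ and $a_{jn}-\alpha_{jn}\to0$. There is a constant $C$ such that, for every small $\zeta>0$ and all sufficiently large $N$,*

$$|\alpha_n-\alpha_N|\le C\zeta^{1/4}\qquad(N\le n\le N^{1+\zeta}). \tag{21}$$

**Proof.** Constants in this proof do not depend on $\zeta$. Apply Lemma 5 at the integer part of $N^{1/(1+\zeta)}$. This gives $m$ with

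$$m\le N,\qquad N^{1+\zeta}\le m^{1+3\zeta},\qquad q_m\le\zeta,\qquad 2A_m>H^{-1}.$$

Put $T=\log m$ and $\rho_i=\bar Y_i-H\bar X_i$. The vector $\rho_i-\bar Z_i$ is the average of the remainders $M(X_l)-HX_l$, $l\le i$, whose squared norms sum to $o(\log i)$. By Lemma 2 and the inequalities of Schwarz and Hardy, for large $m$,

$$i|\rho_i|^2=o(\log i),\qquad \sum_{m\le i\le m^{1+3\zeta}}|\rho_i|^2\le C\zeta T,\qquad \sum_{i\le m^2}|\bar Y_i|^2\le CT. \tag{22}$$

Let $m<n\le m^{1+3\zeta}$, and suppose that every $i\in[m,n)$ is calm. We show that $n$ is calm too.

By Lemma 3(b), the gains $a_{ji}$ are positive for $m\le i<n$. Lemma 3(a) and (16) give $a_{ji}\ge(1-C\zeta)a_{jm}(S_{ji}/S_{jm})^{1/2}$. All these $S_{ji}$ are of order $T$, so

$$a_{ji}-a_{jm}\ge c(S_{ji}-S_{jm})/T-C\zeta. \tag{23}$$

Put $E_i=i\bar X_i^TH\bar X_i$. Since $\bar X_{i+1}=\bar X_i-A_i\bar Y_i/(i+1)$ and $H\bar X_i=\bar Y_i-\rho_i$,

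$$E_{i+1}-E_i=\bar Y_i^T(H^{-1}-2A_i)\bar Y_i+O\big(|\bar Y_i||\rho_i|+|\rho_i|^2+|\bar Y_i|^2/i\big).$$

We have $H^{-1}<2A_m$ and $E_m\le C\zeta T$. Summing and using (22) gives

$$E_n+2\sum_j\sum_{m\le i<n}(a_{ji}-a_{jm})\bar Y_{ji}^2\le C\zeta^{1/2}T. \tag{24}$$

By (6) and Lemma 3(a), $\bar Y_{ji}^2\ge c(S_{j,i+1}-S_{ji})$. The increments of $S_{ji}$ are bounded and their sum is $O(T)$, so

$$\sum_{m\le i<n}(S_{ji}-S_{jm})(S_{j,i+1}-S_{ji})=\tfrac12(S_{jn}-S_{jm})^2+O(T).$$

Inserting (23) in (24), and using (22) again, we find

$$E_n+cT^{-1}\sum_j(S_{jn}-S_{jm})^2\le C\zeta^{1/2}T. \tag{25}$$

It follows from (22) and (25) that $n|\bar X_n|^2+n|\bar Y_n|^2\le C\zeta^{1/2}T$. By Lemma 6 and (16), $q_n\le C\zeta^{1/2}$. For small $\zeta$ this makes $n$ calm.

By induction, (25) and the bound on $q_n$ hold throughout $[m,m^{1+3\zeta}]$, and the gains are positive there. Inequality (25) gives (21). Since $\zeta$ is arbitrary, $q_n\to0$. Lemma 3(a) and (16) then give $a_{jn}-\alpha_{jn}\to0$. $\square$

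For $a\in\mathscr S$, let $U(a)$ be the unique solution of Lyapunov's equation

$$F(a)U+UF(a)^T=\Gamma. \tag{26}$$

It is positive definite and depends smoothly on $a$. For every $a\in\mathbb R^d$ and every symmetric $V$,

$$\operatorname{tr}\big[H^{-1}\{F(a)V+VF(a)^T\}\big]=\operatorname{tr}\{(2A-H^{-1})V\}. \tag{27}$$

**Lemma 8.** (a) *For distinct $a,a'\in\mathscr S$,*
$$\sum_j(a_j-a_j')\{U_{jj}(a)-U_{jj}(a')\}<0.$$

(b) *There is exactly one $a^*\in\mathscr S$ such that $U_{jj}(a^*)=\sigma_j^2$ for all $j$.*

(c) *Let $\mathscr K\subset\mathbb R^d$ be compact, with $a^*\notin\mathscr K$. There is $\gamma>0$ with the following property. If $a\in\mathscr K$, $V\ge0$ and $|F(a)V+VF(a)^T-\Gamma|\le\gamma(1+\operatorname{tr}V)$, then*
$$\sum_j(a_j-a_j^*)(V_{jj}-\sigma_j^2)\le-\gamma(1+\operatorname{tr}V).$$

**Proof.** (a) Let $\dot U$ be the derivative of $U$ in the direction of a nonzero diagonal matrix $\Delta$. Since $\mathscr S$ is convex, it is enough to show that $\operatorname{tr}(\Delta\dot U)<0$. Differentiating (26) gives $F\dot U+\dot UF^T=-H\Delta U-U\Delta H$. Hence

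$$\operatorname{tr}(\Delta\dot U)=-2\int_0^\infty\operatorname{tr}\big(\Delta e^{-tF}H\Delta Ue^{-tF^T}\big)\,dt.$$

Let $e_k$ be orthonormal eigenvectors of $H^{1/2}AH^{1/2}-\frac12I$, with eigenvalues $\nu_k>0$. Put $w_k=H^{1/2}e_k$. Then $e^{-tF}H=\sum_ke^{-\nu_kt}w_kw_k^T$. With $z_k=(\nu_kI+F^T)^{-1}\Delta w_k$, we obtain

$$\operatorname{tr}(\Delta\dot U)=-2\sum_k(\Delta w_k)^TUz_k=-2\sum_kz_k^T(\nu_kI+F)Uz_k=-\sum_kz_k^T(2\nu_kU+\Gamma)z_k.$$

The last step uses (26) once more. The $w_k$ form a basis, so some $z_k$ is nonzero and the expression is negative.

(b) Uniqueness follows from (a). For existence, put $g_j(a)=\sigma_j^2-U_{jj}(a)$ and fix $a^0\in\mathscr S$. By (27),

$$g(a)^T(a-a^0)=\sum_j\sigma_j^2(a_j-a_j^0)-\tfrac12\operatorname{tr}(H^{-1}\Gamma)+\tfrac12\operatorname{tr}\{(2A^0-H^{-1})U(a)\}.$$

Thus $a$ and $U(a)$ are bounded on $\mathscr S_0=\{a\in\mathscr S:\ g(a)^T(a-a^0)\le0\}$. By (17), every limit point of $\mathscr S_0$ lies in $\mathscr S$. Hence $\mathscr S_0$ is compact.

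Choose a compact convex set $\mathscr C\subset\mathscr S$ whose interior contains $\mathscr S_0$. Apply Brouwer's theorem to the projection of $a-g(a)$ onto $\mathscr C$. This gives $a^*\in\mathscr C$ with $g(a^*)^T(a^*-a)\le0$ for all $a\in\mathscr C$. Taking $a=a^0$ shows that $a^*\in\mathscr S_0$. So $a^*$ is interior to $\mathscr C$, and $g(a^*)=0$.

(c) Suppose the assertion fails along a sequence $\gamma\to0$. Divide by $1+\operatorname{tr}V$ and pass to a convergent subsequence. We obtain $a\in\mathscr K$, $V_0\ge0$ and $s\ge0$ with $s+\operatorname{tr}V_0=1$ and

$$F(a)V_0+V_0F(a)^T=s\Gamma,\qquad \sum_j(a_j-a_j^*)\{(V_0)_{jj}-s\sigma_j^2\}\ge0.$$

If $s>0$, then $a\in\mathscr S$ by (17) and $V_0=sU(a)$. This contradicts (a). If $s=0$, then (27) gives
$$2\operatorname{tr}\{(A-A^*)V_0\}=-\operatorname{tr}\{(2A^*-H^{-1})V_0\}<0,$$
which is again a contradiction. $\square$

Put $\beta_j=1/a_j^*$ and $U^*=U(a^*)$. We can now identify the limits of the slopes.

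**Theorem 2.** *Let $X_n$ be given by* (2) *and* (3). *Under* (M1)–(M3), (Z1) *and* (Z2), *almost surely only finitely many steps are clipped, and $b_{jn}\to\beta_j$ for every $j$.*

**Proof.** The first assertion follows from Lemmas 3 and 7. By Lemma 7, it remains to prove that $\alpha_n\to a^*$. We use Volterra's function

$$\Phi(a)=\sum_j\sigma_j^2(a_j-a_j^*\log a_j),$$

whose unique minimum is at $a^*$.

Fix a small $\zeta$ and put $\omega=\zeta^{1/4}$. For large $N$, let $N'$ be the integer part of $N^{1+\zeta}$, and put

$$V=(\zeta\log N)^{-1}\sum_{N\le n<N'}u_nu_n^T.$$

The constants in the $O(\omega)$ terms below do not depend on $\zeta$. By Lemmas 3(d) and 7, $n|u_n|^2=o(\log n)$. Hence Lemma 4 and (21) give

$$F(\alpha_N)V+VF(\alpha_N)^T-\Gamma=O(\omega)(1+\operatorname{tr}V). \tag{28}$$

Since $S_{jn}=R_{jn}+o(\log n)$ and $X_{j,n+1}=-a_{jn}u_{jn}$,

$$S_{jN'}/S_{jN}-1=\zeta\sigma_j^{-2}V_{jj}\{1+O(\omega)\}+o(1).$$

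By (21), the left side is $O(\omega)$. Taking logarithms, we get

$$\log(\alpha_{jN'}/\alpha_{jN})=\tfrac12\zeta\{\sigma_j^{-2}V_{jj}-1+O(\omega)(1+\operatorname{tr}V)\}.$$

The derivative of $\Phi$ with respect to $\log a_j$ is $\sigma_j^2(a_j-a_j^*)$. So the mean value theorem and (21) give

$$\Phi(\alpha_{N'})-\Phi(\alpha_N)=\tfrac12\zeta\Big\{\sum_j(\alpha_{jN}-a_j^*)(V_{jj}-\sigma_j^2)+O(\omega)(1+\operatorname{tr}V)\Big\}. \tag{29}$$

Fix a small $r>0$. Take a compact set containing all the $\alpha_n$, and remove the open ball of radius $r$ about $a^*$. Let $\gamma$ be given by Lemma 8(c) for the remaining set. If $\zeta$ is small enough, (28) and (29) show that, for all large $N$,

$$\Phi(\alpha_{N'})\le\Phi(\alpha_N)-\gamma\zeta/4\qquad\text{whenever }|\alpha_N-a^*|\ge r.$$

In every case, $\Phi(\alpha_n)$ varies by at most $C\omega$ on $[N,N']$. Iterate the map $N\mapsto N'$. Since $\Phi$ is bounded below, the ball is eventually entered, and therefore

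$$\limsup_n\Phi(\alpha_n)\le\max_{|a-a^*|\le r}\Phi(a)+2C\omega.$$

Let $\zeta\to0$ and then $r\to0$. $\square$

**Example.** For $d=1$, (26) gives $\beta=M'(\theta)$. Now let $d=2$ and $\Gamma=I$, and let $H$ have diagonal entries $1$ and off-diagonal entries $\rho$, with $|\rho|<1$. By uniqueness, $\beta_1=\beta_2=\beta$. Then $U^*=(2H/\beta-I)^{-1}$, and the condition $U_{11}^*=1$ gives

$$\beta=\tfrac12\{3-(1+8\rho^2)^{1/2}\}.$$

For $\rho=\frac12$, both fitted slopes tend to about $0.634$, although $\partial M_1/\partial x_1=\partial M_2/\partial x_2=1$.

The next theorem shows that this bias is exactly the correction that the standard errors require. Let
$$s_{jn}^2=n^{-1}\sum_{i\le n}\{Y_{ji}-L_{jn}(X_{ji})\}^2.$$

**Theorem 3.** *Under the assumptions of Theorem* 2, *the following limits hold in law:*

$$n^{1/2}(X_n-\theta)\to N(0,A^*U^*A^*),\qquad n^{1/2}M(\bar X_n)\to N(0,\Gamma+U^*).$$

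*In particular, for every $j$,*

$$n^{1/2}b_{jn}(X_{j,n+1}-\theta_j)/s_{jn}\to N(0,1),\qquad n^{1/2}M_j(\bar X_n)\to N(0,2\sigma_j^2). \tag{30}$$

Thus $X_{j,n+1}\pm1.96\,s_{jn}/(n^{1/2}|b_{jn}|)$ is an asymptotically exact 95% interval for $\theta_j$. Neither limit in (30) depends on $d$, on $H$, or on the correlations of the errors.

**Proof.** Let $\xi_n$ be the column vector $(u_n,\bar X_n)$. By Lemma 3, for all large $n$,

$$\xi_{n+1}=\Big(I-\frac{G_n}{n+1}\Big)\xi_n+\frac{\Pi_nZ_{n+1}}{n+1},\qquad G_n=\begin{pmatrix}\Psi_nH_nA_n&0\\A_n&I\end{pmatrix},\quad \Pi_n=\begin{pmatrix}\Psi_n\\0\end{pmatrix}.$$

The coefficients are $\mathscr F_n$-measurable. They converge a.s. to the constant matrices $G$ and $\Pi$ obtained by replacing $\Psi_n,H_n,A_n$ with $I,H,A^*$. All eigenvalues of $G$ exceed $\frac12$.

We now use the argument of Sacks (1958) and Fabian (1968). By Egorov's theorem, there are $n_0$ and numbers $\varepsilon_n\to0$ such that the following hold outside an event of arbitrarily small probability. The vector $\xi_{n_0}$ is bounded by a constant. For all $n\ge n_0$, step $n$ is not clipped, $|X_{n+1}|\le1$, and the coefficients are within $\varepsilon_n$ of their limits.

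Define a modified recursion from time $n_0$, with the initial value truncated. Replace $Z_{n+1}$ by $0$ when $|X_{n+1}|>1$. Replace the coefficients by $G,\Pi$ whenever step $n$ is clipped or they are not within $\varepsilon_n$ of these limits. The two processes agree outside the exceptional event, so it suffices to treat the modified one.

Choose an inner product with $\langle Gx,x\rangle\ge\nu\|x\|^2$ for some $\nu>\frac12$. Then

$$\mathrm E\|\xi_{n+1}\|^2\le\{1-(2\nu-o(1))/n\}\,\mathrm E\|\xi_n\|^2+O(n^{-2}),$$

so $\mathrm E\|\xi_n\|^2=O(1/n)$. The difference between $\xi_n$ and the solution with constant coefficients $G,\Pi$ satisfies the same inequality with $o(n^{-2})$ in place of $O(n^{-2})$. Its mean square is therefore $o(1/n)$.

Apart from a negligible initial term, the solution with constant coefficients is a sum of martingale differences with nonrandom weights. By (Z1), (Z2) and the martingale central limit theorem, $n^{1/2}\xi_n\to N(0,\Xi)$, where

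$$(G-\tfrac12I)\Xi+\Xi(G-\tfrac12I)^T=\Pi\Gamma\Pi^T.$$

The blocks of this equation give

$$\Xi_{11}=U^*,\qquad HA^*\Xi_{12}=-U^*A^*,\qquad \Xi_{22}=-A^*\Xi_{12}-\Xi_{12}^TA^*.$$

Hence $H\Xi_{22}H=U^*A^*H+HA^*U^*=\Gamma+U^*$. The first two assertions follow, since $X_{n+1}=-A_nu_n$ and $M(\bar X_n)=H\bar X_n+o(|\bar X_n|)$.

Finally, $s_{jn}^2=n^{-1}(\sum_{i\le n}Y_{ji}^2-W_{jn})\to\sigma_j^2$ a.s., by Chow's theorem and (16). Since $U_{jj}^*=\sigma_j^2$, (30) follows. $\square$

Our last result concerns the cost

$$C_n=\sum_{i\le n}(X_i-\theta)^TH(X_i-\theta).$$

When $M$ is the gradient of $f$, the cost of the process (2) is asymptotic to twice the regret $\sum_{i\le n}\{f(X_i)-f(\theta)\}$. Put

$$\tau^*=\max\{\operatorname{tr}(H^{-1}\Gamma'):\ \Gamma'\ge0,\ \Gamma'_{jj}=\sigma_j^2\text{ for all }j\}.$$

**Theorem 4.** (i) *Under the assumptions of Theorem* 2, *almost surely*

$$\frac{C_n}{\log n}\to\tau:=\sum_j\frac{\sigma_j^2}{\beta_j}=\operatorname{tr}\Big(H^{-1}\,\frac{\Gamma+U^*}2\Big)\le\tau^*.$$

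(ii) *Let $M(x)=H(x-\theta)$, and let the errors be independent $N(0,\Gamma)$, with $H$ and $\Gamma$ symmetric and positive definite. Consider any sequential procedure, possibly randomized, which may use all coordinates of the data and may depend on $H$ and $\Gamma$. For Lebesgue almost every $\theta$,*

$$\liminf_{n\to\infty}C_n/\log n\ge\operatorname{tr}(H^{-1}\Gamma)\qquad\text{a.s.}$$

(iii) *For every $a\in\mathscr S$, $\ \tau\le4\operatorname{tr}\{HAU(a)A\}$.*

Part (ii) is an almost sure form of the benchmark familiar from Lai and Robbins (1979) and Wei (1987). For given $H$ and given error variances, it shows that no procedure has a cost constant uniformly smaller than $\tau^*$ over all correlations. By (i), the process (2) never exceeds $\tau^*$, although it knows none of these quantities.

In (iii), $AU(a)A$ is the limiting covariance of the Robbins–Monro process with gain $A/n$. So the process (2) is within a factor $4$ of the best fixed diagonal gain, in every dimension.

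**Proof.** (i) By (M3), (10) and (15),

$$C_n=\sum_{i\le n}X_i^TY_i+o(\log n)=\sum_j(b_{jn}S_{jn}+n\bar X_{jn}\bar Y_{jn})+o(\log n).$$

Since $q_n\to0$, we have $n\bar X_{jn}\bar Y_{jn}=o(\log n)$ and $b_{jn}^2S_{jn}\sim\sigma_j^2\log n$. Theorem 2 now gives the limit $\tau=\operatorname{tr}(A^*U^*)$. By (27), $2\operatorname{tr}(A^*U^*)=\operatorname{tr}\{H^{-1}(\Gamma+U^*)\}$. The matrix $(\Gamma+U^*)/2$ is positive definite with diagonal entries $\sigma_j^2$, so $\tau\le\tau^*$.

(ii) Give $\theta$ the prior $N(0,H^{-1}\Gamma H^{-1})$. Observing $Y_i$ is equivalent to observing $X_i-H^{-1}Y_i=\theta-H^{-1}Z_i$. The posterior mean $t_n$ therefore satisfies

$$t_n-\theta=-(\theta+nH^{-1}\bar Z_n)/(n+1).$$

With respect to the observations and the randomization, $t_n$ is a martingale whose increments have conditional covariance $O(n^{-2})$. The proof of Lemma 2 applies to these errors and gives

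$$n|t_n-\theta|^2=O(\log\log n),\qquad \sum_{i\le n}(t_{i-1}-\theta)^TH(t_{i-1}-\theta)\sim\operatorname{tr}(H^{-1}\Gamma)\log n.$$

Put $y_i=X_i-t_{i-1}$ and $\Delta_n=\sum_{i\le n}y_i^THy_i$. Summation by parts gives

$$\sum_{i\le n}y_i^TH(t_{i-1}-\theta)=n\bar y_n^TH(t_n-\theta)-\sum_{k\le n}k\bar y_k^TH(t_k-t_{k-1}).$$

The first term on the right is $O((\Delta_n\log\log n)^{1/2})$. The second is a martingale whose conditional variances sum to $O(\Delta_n)$, by Hardy's inequality. It is therefore $o(\Delta_n)+O(1)$. Expanding $C_n$, we obtain

$$C_n\ge\tfrac12\Delta_n+\operatorname{tr}(H^{-1}\Gamma)\log n-o(\log n)$$

almost surely under the prior. Fubini's theorem gives (ii).

(iii) Multiply (26) by $A$ and take traces. This gives
$$2\operatorname{tr}(HAUA)=\operatorname{tr}(A\Gamma)+\operatorname{tr}(AU)\ge\operatorname{tr}(A\Gamma).$$
For each $\Gamma'$ in the definition of $\tau^*$, we have $\operatorname{tr}(A\Gamma)=\operatorname{tr}(A\Gamma')\ge\frac12\operatorname{tr}(H^{-1}\Gamma')$. Hence $4\operatorname{tr}(HAUA)\ge\tau^*\ge\tau$. $\square$

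Theorem 4(ii) also shows that the constant in (4) cannot be lowered by any procedure. Take normal errors and $M_j(x)=K(x_j-\theta_j)/\lambda_j$, which satisfies (M1) with equality. After the $j$th response is multiplied by $\lambda_j$, part (ii) applies with $H=KI$. For almost every $\theta$ it gives

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{i\le n}|X_i-\theta|^2\ge K^{-2}\sum_j\lambda_j^2\sigma_j^2\qquad\text{a.s.}$$

Two questions remain open. The first is whether the restriction in (2), which under (M3) acts only finitely often, can be dropped for coupled systems. The second is whether the slopes converge when the Jacobian cannot be symmetrized. Theorem 1 covers that case, but Lemmas 7 and 8 rely on symmetry.
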